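# Dimension-Free Convergence of Inertial Splitting Schemes for SCAD Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial forward–backward methods converge linearly on SCAD-penalized least-squares, because the objective has Kurdyka–Łojasiewicz (KL) exponent 1/2. This guarantee contains two unknown quantities: the KL constant, and the time at which the iterates enter the region where the KL inequality holds. For Gaussian designs we determine when both can be independent of the dimension $n$. A strict local minimizer with a dimension-free KL constant can be located by $c\log n$ inertial steps, or by a polynomial of degree $o(n)$, only if it obeys the replica-symmetric equations and the de Almeida–Thouless inequality of statistical physics. Conversely, every stable solution of these equations produces such a minimizer, and a multi-step inertial scheme reaches it in a bounded number of steps from a suitable start. At that minimizer we find the exact limit of the convergence factor.

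## 1. Introduction

The problem studied in this paper is
$$\min_{x\in\mathbb R^n}\Phi(x)=f(x)+g(x),\qquad f(x)=\tfrac12\|Ax-y\|^2,\qquad g(x)=\sum_j r(x_j),\tag{1}$$
where $A$ is an $m\times n$ Gaussian matrix and $r$ is a nonconvex sparsity penalty such as the smoothly clipped absolute deviation (SCAD) [3].

Johnstone and Moulin [1] derived rates for the multi-step inertial forward–backward method (MiFB) of [2] from the KL inequality. Since (1) has KL exponent $1/2$ [4], their theorem gives linear convergence. They observed acceleration from inertia on Gaussian SCAD problems, and left the estimation of the convergence factor open. Their rate starts at an unspecified iteration and depends on an unspecified KL constant. In high dimensions these two quantities decide whether the guarantee has any content. Restricted strong convexity gives dimension-free bounds for very sparse signals [5], but no sharp boundary.

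Statistical physics suggests where the boundary lies. Sakata and Xu [6] derived, heuristically, replica-symmetric equations for SCAD and their de Almeida–Thouless (AT) stability condition. Vilucchio et al. [7] proved the replica formula for the global minimum of a class of nonconvex regression problems, assuming the AT condition and a Lipschitz scalar proximal map. Montanari and Saeed [8] gave sufficient conditions for trivialization of empirical risk landscapes. In the other direction, Huang and Sellke [9] proved that stable local optima are hard to find in spin glasses without an external field. For spherical models they left the case of a nonzero field open. In (1) the signal acts as a field, and both easy and hard regimes occur.

**Contributions:** We classify the local minimizers of (1) that have a dimension-free KL constant and can be located algorithmically.

- Theorem 5 shows that each of them is replica symmetric and satisfies the AT condition. The minimizer need not be global, and nothing is assumed about the rest of the landscape. The two hypotheses of [7] appear here as conclusions.
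- Theorem 7 is the converse. For the wide wells defined below, the two theorems match exactly.
- Theorem 8 gives the limiting convergence factor. At distance $\varepsilon$ from the AT boundary, forward–backward splitting needs order $\varepsilon^{-2}$ steps per digit of accuracy. With inertia it needs order $\varepsilon^{-1}$.

The main step is to show that the minimizer selected by an algorithm extends to a Sobolev function of $A$. The Stein calculus that Bellec and Zhang developed for convex penalties [10, 11] then applies. The converse follows Celentano's idea [12] of using a Gaussian comparison inequality after conditioning on the iterates.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $W_2$ the quadratic Wasserstein distance. $A_S$ consists of the columns of $A$ indexed by $S$. Constants $c,C>0$ do not depend on $n$. "W.h.p." means with probability tending to one as $n\to\infty$.

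## 2. Mathematical Background

The penalty $r$ is even and continuous, with $r(0)=0$ and
$$r'(t)=\min\{\lambda,(\lambda-\beta(t-\ell))_+\}\quad(t>0),\qquad \lambda,\beta>0,\quad \ell\ge0.$$
SCAD with parameter $a$ has $\ell=\lambda$ and $\beta=1/(a-1)$. The minimax concave penalty has $\ell=0$. Put $\ell'=\ell+\lambda/\beta$. Let $d(t)=-\beta$ for $\ell<|t|<\ell'$, and $d(t)=0$ otherwise. The *pattern* of a vector $x$ is its support $S$ together with the *labels* $d(x_j)$, $j\in S$.

The function $r(t)+\beta t^2/2$ is convex, and $\partial r\subset[-\lambda,\lambda]$. For $0<\tau<1/\beta$, the map $\eta_\tau=\operatorname{prox}_{\tau r}$ satisfies $x=\eta_\tau(u)\iff u-x\in\tau\partial r(x)$. It is continuous and piecewise affine. It vanishes on $[-\tau\lambda,\tau\lambda]$ and has slope $1/(1+\tau d(\eta_\tau))$ elsewhere.

**Definition.** A point $\hat x$ is a *$\mu$-well of radius $\varrho$* if
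$$0<\Phi(x)-\Phi(\hat x)\le \frac1{2\mu}\operatorname{dist}(0,\partial\Phi(x))^2\qquad\text{whenever }0<\|x-\hat x\|\le\varrho.\tag{2}$$
It *captures* the points within distance $\varrho/20$. It is *$(\mu,\rho)$-wide* if $\varrho=\rho\sqrt n$ and
$$\langle\zeta-\zeta',x-x'\rangle\ge\mu\|x-x'\|^2\tag{3}$$
for all $x,x'$ in this ball and all $\zeta\in\partial\Phi(x)$, $\zeta'\in\partial\Phi(x')$ of norm at most $\rho\sqrt n$.

Thus a well is a strict local minimizer with a specified KL constant and KL neighborhood. A wide well also persists under perturbations of the gradient on the natural scale $\sqrt n$.

**Assumption 1.** The entries of $A$ are i.i.d. $N(0,1/m)$, and $m/n\to\delta\in(0,\infty)$. The data are $y=Ax^\natural+w$, where the $x^\natural_j$ are i.i.d. copies of a sub-Gaussian variable $X^\natural$ and $w\sim N(0,\nu^2I)$. The three objects $A,x^\natural,w$ are independent. Either $\nu>0$ or $\mathbb P(0<|X^\natural|<\ell')>0$.

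This assumption holds throughout. Its last condition rules out exact recovery. We will also use the perturbed objectives $\Phi_\vartheta(x)=\Phi(x)-\frac\vartheta2\|x-x^\natural\|^2$ for $0\le\vartheta\le1$.

**Lemma 1** (cf. [13]). *Let $\hat x$ be a $\mu$-well of $\Phi_\vartheta$ with radius $\varrho$ and support $S$. For $\|x-\hat x\|\le\varrho/2$,*
$$\Phi_\vartheta(x)-\Phi_\vartheta(\hat x)\ge\tfrac\mu2\|x-\hat x\|^2,\qquad \operatorname{dist}(0,\partial\Phi_\vartheta(x))\ge\mu\|x-\hat x\|.$$
*Moreover $A_S^\top A_S+\operatorname{diag}(d(\hat x_j)-\vartheta)\succeq\mu I$. Conversely, suppose $\hat x$ is the unique minimizer on a ball around it on which $\operatorname{dist}(0,\partial\Phi_\vartheta(x))\ge c\|x-\hat x\|$. Then it is a well of that radius, with a constant depending only on $c$ and $\beta$.*

*Proof.* Let $\psi=(2(\Phi_\vartheta-\Phi_\vartheta(\hat x))/\mu)^{1/2}$, and suppose $\psi(x)<c\|x-\hat x\|$ with $c<1$. A minimizer $x'$ of $\psi+c\|\cdot-x\|$ over the ball of radius $\varrho$ satisfies $\|x'-x\|<\|x-\hat x\|$. So it is interior and differs from $\hat x$. Hence $\operatorname{dist}(0,\partial\psi(x'))\le c<1$, contradicting (2). This proves the first inequality, and (2) then gives the second.

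The matrix bound follows from the first inequality, since the one-sided second derivatives of $r$ at $\hat x_j\ne0$ are at most $d(\hat x_j)$. For the converse use
$$\Phi_\vartheta(x)-\Phi_\vartheta(\hat x)\le\langle\zeta,x-\hat x\rangle+\tfrac{\beta+1}2\|x-\hat x\|^2,\qquad\zeta\in\partial\Phi_\vartheta(x).\qquad∎$$

We now describe the scalar system. Let $Z\sim N(0,1)$ be independent of $X^\natural$. For $\sigma>0$ and $0<\tau<1/\beta$ put
$$X=\eta_\tau(X^\natural+\sigma Z),\qquad \eta'=\eta_\tau'(X^\natural+\sigma Z),\qquad Y=X-X^\natural,\qquad D=d(X).$$
The pair $(\sigma,\tau)$ is a *fixed point* if it solves the replica-symmetric equations
$$\sigma^2=\nu^2+\tfrac1\delta\mathbb EY^2,\qquad 1-\tfrac1\tau=\tfrac1\delta\mathbb E\eta'.\tag{4}$$
In particular $1<\tau<1/\beta$. The *AT condition* is $\chi:=\frac1\delta\mathbb E\eta'^2<1$.

Let $B$ be an affine function of $D$, and let $t>0$ satisfy $1+tB>0$. Define
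$$\mathsf W=\frac{1_{X\neq0}}{B+1/t},\qquad G_B(t)=t-1-\tfrac1\delta\mathbb E\mathsf W,\tag{5}$$
$$Q_{B,t}(U)=\mathbb E[(B+\tfrac1t)U^2]+\frac{\mathbb E[(Y-\sigma Z)U]^2-\frac1t\mathbb E[YU]^2}{\delta\sigma^2}.\tag{6}$$
The form $Q_{B,t}$ acts on the variables $U\in L^2$ that vanish on $\{X=0\}$. It is a rank-two perturbation of a coercive form, so its positivity can be checked on the span of $\mathsf WY$ and $\mathsf WZ$. If $B\le0$, then $G_B$ is concave. At a fixed point, $G_D(\tau)=0$ and $G_D'(\tau)=1-\chi$.

**Definition.** A fixed point is *stable* if $\chi<1$ and $Q_{D,\tau}\succ0$. The variable $B$ is *admissible* if $G_B(t)>0$ and $Q_{B,t}\succ0$ for some $t$.

At a stable fixed point $D$ is admissible: take $t$ slightly larger than $\tau$.

## 3. A Family of Inertial Algorithms

We consider the iteration
$$\begin{aligned}x_k^a&=x_k+\sum_{i<k}a_{k,i}(x_{k-i}-x_{k-i-1}),\qquad x_k^b=x_k+\sum_{i<k}b_{k,i}(x_{k-i}-x_{k-i-1}),\\ x_{k+1}&=\eta_{\tau_k}\big(x_k^a-\gamma_k\nabla f(x_k^b)\big),\end{aligned}\tag{7}$$
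with deterministic parameters. MiFB has $\tau_k=\gamma_k$ and uses only the terms with $i<s$. Allowing $\tau_k\neq\gamma_k$ covers continuation in the weight of the penalty.

Two parameter choices will be used. For the first, fix $L>(1+\delta^{-1/2})^2$, so that $\|A\|^2\le L$ w.h.p. We say that MiFB has *descent parameters* if its steps lie in a compact subset of $(0,1/L)$, its coefficients are bounded, and
$$\Psi_{k+1}\le\Psi_k-c\|x_{k+1}-x_k\|^2,\qquad \Psi_k=\Phi(x_k)+\sum_{i<s}c_i\|x_{k-i}-x_{k-i-1}\|^2,\tag{8}$$
for constants $c_i\ge0$. Sufficient conditions are given in [2] and [1, Thm. 1].

The second choice is approximate message passing [14]. Let the pairs $(x^\natural_j,x_{0,j})$ be i.i.d. copies of a sub-Gaussian pair $(X^\natural,X_0)$, independent of $(A,w)$. Given $\tau_k\in(0,1/\beta)$, set $z_0=y-Ax_0$ and
$$x_{k+1}=\eta_{\tau_k}(x_k+A^\top z_k),\qquad z_{k+1}=y-Ax_{k+1}+\omega_kz_k.\tag{9}$$
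The coefficients come from the scalar recursion
$$\sigma_k^2=\nu^2+\tfrac1\delta\mathbb E(X_k-X^\natural)^2,\quad X_{k+1}=\eta_{\tau_k}(X^\natural+\sigma_kZ),\quad\omega_k=\tfrac1\delta\mathbb E\eta_{\tau_k}'(X^\natural+\sigma_kZ).\tag{10}$$
Since $\nabla f$ is affine, $A^\top z_k=-\gamma_k\nabla f(x_k^b)$, where $\gamma_0=1$, $\gamma_{k+1}=1+\omega_k\gamma_k$, and $x_k^b$ is a convex combination of $x_0,\dots,x_k$. So (9) is the case of (7) with $a_{k,i}=0$, negative inertia $b_{k,i}\in(-1,0)$, and steps longer than $1/L$.

Our necessary condition covers a larger class. An *estimator* is a map $\mathcal A(A,\omega)\in\mathbb R^n$ that is locally Lipschitz in $A$. Here $\omega$ is independent of $A$ and contains $x^\natural$, $w$ and any random seed. The estimator has *low sensitivity* if its Jacobian satisfies $\mathbb E\|\partial_A\mathcal A\|_F^2=o(n^3)$.

**Lemma 2.** *(a) Suppose the parameters in (7) are bounded and $\sup\tau_k<1/\beta$. Let $x_0$ be a function of $\omega$ with $\mathbb E\|x_0\|^2=O(n)$. Then for some $c>0$, $\mathbb E\|\partial_Ax_k\|_F^2=O(n^{5/2})$ uniformly in $k\le c\log n$.*

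*(b) A polynomial in $A$ of degree $o(n)$ with $\mathbb E\|\mathcal A\|^2=O(n)$ has low sensitivity.*

*Proof.* (a) By induction, $\|x_k\|$ and the operator norm of $\partial_Ax_k$ are at most $(C+\|A\|)^{Ck}(\|x_0\|+\|x^\natural\|+\|w\|)$. The Jacobian has rank at most $n$, and $\mathbb E\|A\|^p\le C^p$ for $p\le n$. Hence $\mathbb E\|\partial_Ax_k\|_F^2\le C^{k+1}n^2$.

(b) The Hermite expansion gives $\mathbb E\|\partial_A\mathcal A\|_F^2\le m\deg(\mathcal A)\,\mathbb E\|\mathcal A\|^2$. ∎

## 4. Necessary Conditions for a Dimension-Free Rate

We need two lemmas. The first is a version of the Silverstein–Bai equation [15] that holds for all patterns at once.

**Lemma 3.** *Fix $\mu>0$ and an affine function $B$. Given a pattern, write $B$ also for the diagonal matrix of its values $B_j$ on the labels. Consider the patterns with $A_S^\top A_S+B\succeq\mu I$. Let $M$ be the inverse of this matrix, padded with zeros, and let $\kappa=1-\operatorname{tr}(AMA^\top)/m$.*

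*(a) In probability, uniformly over these patterns,*
$$\frac1n\sum_{j\in S}|1-(B_j+\kappa)M_{jj}|\to0,\qquad \kappa\Big(1+\frac{\operatorname{tr}M}m\Big)\to1.\tag{11}$$

*(b) Suppose $B\le0$. Take a sequence along which (11) holds for $B$ and for $B-\mu/2$, and the label frequencies tend to those of $X$ for some pair $(\sigma,\tau)$. Then every limit point $t$ of $1/\kappa$ satisfies $1+tB>0$ and $G_B(t)=0<G_B'(t)$.*

*Proof.* (a) Fix a pattern and a diagonal sign matrix $E$, and replace $B$ by $B-\mathrm i\varepsilon$. Now $M$ is defined for every $A$. Since $A_S^\top A_SM=I-BM$, the quantities $\|M\|$, $\|A_SM\|$ and $|\kappa|$ are at most $C_\varepsilon$. Consider
$$T=\operatorname{tr}E(I-BM-\kappa M)=\langle A_S,A_SME\rangle-\kappa\operatorname{tr}ME.$$
The divergence of $A_S\mapsto A_SME$ is $m\kappa\operatorname{tr}ME-\operatorname{tr}(MA_S^\top A_SME)$. Gaussian integration by parts therefore gives $|\mathbb ET|\le C_\varepsilon$.

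Also, $T$ is $C_\varepsilon\sqrt n$-Lipschitz in Frobenius norm. Gaussian concentration yields $\mathbb P(|T|>\varepsilon n)\le Ce^{-c_\varepsilon n^2}$ for large $n$. Take a union bound over the $5^n$ choices of pattern and signs. When $A_S^\top A_S+B\succeq\mu I$, removing $\mathrm i\varepsilon$ changes $T$ by at most $C\varepsilon n$. This proves the first limit. The second follows because $m(1-\kappa)=\sum_{j\in S}(1-B_jM_{jj})$.

(b) Both labels have positive frequency and $0<M_{jj}\le1/\mu$. So (11) gives $B+1/t\ge\mu$ and $t-1=\lim\operatorname{tr}M/m=\mathbb E\mathsf W/\delta$. Repeating this for $B-\mu/2$ gives a root $t'$ of $G_{B-\mu/2}$. We have $t'\ge t$ because the trace increases. Then $G_B(t')>0=G_B(t)$, and concavity gives $G_B'(t)>0$. ∎

From now on we work on the event that $\|A\|\le C_0$ and $\|x^\natural\|+\|w\|\le C_0\sqrt n$, which holds w.h.p. For a $\mu$-well $\hat x$ of $\Phi_\vartheta$ put
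$$e=\hat x-x^\natural,\qquad R=w-Ae,\qquad \xi=A^\top R,$$
so that $\xi+\vartheta e\in\partial g(\hat x)$. Define $M$ and $\kappa$ from the pattern of $\hat x$, with $B_j=d(\hat x_j)-\vartheta$. Let $N=I-A^\top AM$. Then $N_{jj}=B_jM_{jj}$ on $S$, and $N_{jj}=1$ off $S$.

Lemma 1 gives $A_S^\top A_S-\vartheta I\succeq\mu I$. Since $|r'|\le\lambda$, the stationarity equations on $S$ imply $\|\hat x\|\le C\sqrt n$.

**Lemma 4.** *Let $\mathcal A$ have low sensitivity. Let $\mathcal G$ be the event that $\mathcal A$ is within $\varrho/6$ of a $\mu$-well $\hat x$ of $\Phi_\vartheta$ of some radius $\varrho$. Let $\phi:\mathbb R^3\to\mathbb R$ be $C^1$ and Lipschitz, and let a subscript $j$ denote evaluation at $(x^\natural_j,\hat x_j,\xi_j)$. The following quantities, multiplied by $1_{\mathcal G}$, tend to zero in probability:*
$$\frac1n\sum_j\Big[(\xi_j+\kappa e_j)\phi_j-\frac{\|R\|^2}m\big(M_{jj}\partial_2\phi_j+N_{jj}\partial_3\phi_j\big)\Big],\tag{12}$$
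$$\frac1n\Big[w^\top Ae-\frac{w^\top R}m\operatorname{tr}M\Big].\tag{13}$$

*Proof.* Condition on $\omega$. Let $\mathcal T$ be the semialgebraic set of pairs $(A,x)$ such that $\|A\|\le C_0$ and $x$ is within $\varrho/6$ of such a well. Take two pairs in $\mathcal T$, with wells $\hat x,\hat x'$ of radii $\varrho\ge\varrho'$.

If $\|\hat x-\hat x'\|\le\varrho/2$, apply the error bound of Lemma 1 at $\hat x'$, which is critical for the matrix $A'$. This gives
$$\mu\|\hat x-\hat x'\|\le C\sqrt n\|A-A'\|_F.$$
Otherwise,
$$\|x-x'\|\ge\|\hat x-\hat x'\|-\varrho/3\ge\|\hat x-\hat x'\|/3.$$
So $(A,x)\mapsto(\hat x,R,\xi)$ is well defined on $\mathcal T$ and is $C$-Lipschitz for the norm $(n\|A\|_F^2+\|x\|^2)^{1/2}$. The constant does not depend on the radii.

Extend this map by Kirszbraun's theorem, project its values onto a ball of radius $C\sqrt n$, and substitute $x=\mathcal A(A,\omega)$. We obtain a locally Lipschitz function of $A$ that agrees with $(\hat x,R,\xi)$ on $\mathcal G$. Its Jacobian has rank at most $2n+m$, so its squared Frobenius norm is at most $C(n^2+\|\partial_A\mathcal A\|_F^2)$.

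The second-order Stein inequality [10] states that a matrix field $F(A)$ in the Gaussian Sobolev space satisfies
$$\mathbb E\big(\langle A,F\rangle-\tfrac1m\operatorname{div}F\big)^2\le\tfrac1m\mathbb E\|F\|_F^2+\tfrac1{m^2}\mathbb E\|\partial_AF\|_F^2.$$
Apply it to $F=R\phi^\top$ and $F=we^\top$, formed from the extension. After averaging over $\omega$, the right side is at most $C(n+\mathbb E\|\partial_A\mathcal A\|_F^2/n)=o(n^2)$.

It remains to compute the divergences on $\mathcal G$. Split $\mathcal G$ according to the piece of $r$ containing each $\hat x_j$. On each part, $\hat x$ solves a nonsingular linear system. Locally Lipschitz functions that agree on a set have the same derivative almost everywhere on it. So, almost everywhere on $\mathcal G$, the derivatives in a direction $\dot A$ are
$$\dot x=Mu,\qquad\dot\xi=Nu,\qquad\dot R=-\dot Ae-AMu,\qquad\text{where } u=\dot A^\top R-A^\top\dot Ae.$$
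Summing over the entries of $A$ gives
$$\begin{aligned}\operatorname{div}(R\phi^\top)={}&-m\kappa\,\phi^\top e+\|R\|^2\sum_j(M_{jj}\partial_2\phi_j+N_{jj}\partial_3\phi_j)\\&-\xi^\top M\phi-\sum_je_j\big((M\xi)_j\partial_2\phi_j+(N\xi)_j\partial_3\phi_j\big),\\ \operatorname{div}(we^\top)={}&w^\top R\operatorname{tr}M-e^\top MA^\top w.\end{aligned}$$
The second line and the last term are $O(n)$. Since $\langle A,R\phi^\top\rangle=\xi^\top\phi$, the lemma follows. ∎

We now give the main result.

**Theorem 5.** *Let $\mathcal A$ have low sensitivity, and fix $\mu,\rho,\varepsilon>0$. The following hold w.h.p.*

*(a) If $\mathcal A$ is captured by a $\mu$-well $\hat x$ of $\Phi$, of any radius, then the empirical law of $(x_j^\natural,\hat x_j)$ is within $\varepsilon$ in $W_2$ of the law of $(X^\natural,X)$ at a fixed point with $\chi<1$.*

*(b) If the well is $(\mu,\rho)$-wide, the fixed point can be taken to be stable.*

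*For the iterates in Lemma 2(a), these statements hold simultaneously for all $k\le c\log n$.*

In particular, if (4) has no solution with $\chi<1$, the probability of capture tends to zero.

*Proof.* Suppose a statement fails with probability bounded away from zero along a subsequence. For each $n$ we can then choose an outcome on which it fails, in such a way that countably many given limits in probability hold along these outcomes.

We impose the laws of large numbers for $x^\natural$ and $w$, together with Lemmas 3 and 4 for $\vartheta\in\{0,1,\frac12,\frac13,\dots\}$. As test functions we take the three coordinates and a countable dense subset of $C^1_c$. Linearity, approximation and the second-moment bounds extend (12) to all linear $\phi$ and all bounded $\phi$ with bounded continuous gradient. For the iterates, (12) and (13) have second moments $O(n^{-1/2})$ on $\mathcal G$, so a union bound lets $k$ depend on the outcome. The rest of the argument is deterministic, and we pass to subsequences freely.

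Steps 1–3 concern a well of $\Phi_\vartheta$ as in Lemma 4. Let $\kappa$ now denote its limit, which lies in $(0,1]$ by (11). Let $\alpha^2=\lim\|R\|^2/m$ and $h=\xi+\kappa e$.

**Step 1: $h$ is Gaussian.** By (11), $\kappa M_{jj}+N_{jj}\to1$ in mean over $j$. Hence (12) gives $\|h\|^2/n\to\alpha^2$ and
$$\frac1n\sum_j\big[h_j\psi(x_j^\natural,h_j)-\alpha^2\partial_2\psi(x_j^\natural,h_j)\big]\to0$$
for bounded $\psi$ with bounded continuous gradient. This is Stein's characterization of the normal law. So the empirical law of $(x^\natural_j,h_j)$ tends to that of $(X^\natural,\alpha Z)$ in $W_2$.

If $\alpha=0$, then $R,\xi,h,e,w$ all have norm $o(\sqrt n)$. This forces $\nu=0$ and $0\in\partial r(X^\natural)$ almost surely, contrary to Assumption 1. Thus $\alpha>0$.

**Step 2: the label $-\beta$ has positive frequency.** Suppose not. Take a smooth $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\ell]$ and to $1$ on $[\ell',\infty)$. Use $\phi_j=\theta(\hat x_j)\psi(x^\natural_j,h_j)$ in (12). The term containing $\theta'$ vanishes in the limit. So the empirical measure of $(x^\natural_j,h_j)$, weighted by $\theta(\hat x_j)$, tends to a product measure whose second factor is $N(0,\alpha^2)$.

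However, $|h_j-(\kappa-\vartheta)(\hat x_j-x^\natural_j)|\le\lambda$, and $\hat x_j\ge\ell$ wherever the weight is positive. Given $x^\natural_j$, this confines $h_j$ to a half-line. The limit measure must therefore be zero. The same holds for the weight $1-\theta$, where $\hat x_j\le\ell'$. But the two limits sum to a probability measure, a contradiction.

**Step 3: the scalar equations.** Step 2 and (11) give $\kappa-\vartheta-\beta\ge\mu$. So $\tau=1/(\kappa-\vartheta)$ lies in $(0,1/\beta)$, and stationarity reads $\hat x=\eta_\tau(x^\natural+\tau h)$. Let $X=\eta_\tau(X^\natural+\tau\alpha Z)$, $Y=X-X^\natural$ and $\sigma=\alpha/\kappa$.

By (11), $\operatorname{tr}M/m\to1/\kappa-1$. Taking $\phi_j=e_j$ in (12) gives $h^\top e/m\to\alpha^2(1/\kappa-1)$. From (13) and $w^\top R=\|w\|^2-w^\top Ae$ we get $w^\top R/m\to\kappa\nu^2$. Insert these limits in the identity $\|R\|^2=w^\top R-h^\top e+\kappa\|e\|^2$. Altogether,
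$$\alpha Z-(\alpha/\sigma-\vartheta)Y\in\partial r(X),\qquad\sigma^2=\nu^2+\tfrac1\delta\mathbb EY^2,\qquad\alpha=\sigma-\tfrac1\delta\mathbb E[ZY].\tag{14}$$

Now take $\vartheta=0$. Then $\tau\alpha=\sigma$ and $\mathbb E[ZY]=\sigma\mathbb E\eta'$, so (14) is (4). The label frequencies converge to those of $X$, because $X^\natural+\sigma Z$ has a density. Lemma 3(b) gives $1-\chi=G_D'(\tau)>0$. This proves (a).

**Step 4: stability.** Let $\hat x$ be wide. For small $\vartheta>0$, let $\hat x_\vartheta$ minimize $\Phi_\vartheta$ on the ball of radius $\rho\sqrt n/2$ about $\hat x$. Comparing values and using Lemma 1,
$$\|\hat x_\vartheta-\hat x\|\le C\vartheta\sqrt n,\qquad\|\hat x_\vartheta-x^\natural\|\ge\|\hat x-x^\natural\|.$$
In particular $\hat x_\vartheta$ is interior, hence critical.

On this ball every $\zeta\in\partial\Phi_\vartheta(x)$ satisfies $\|\zeta\|\ge c\|x-\hat x_\vartheta\|$. This follows from (3) if $\|\zeta\|\le\rho\sqrt n/2$, and is trivial otherwise. By Lemma 1, $\hat x_\vartheta$ is a well of $\Phi_\vartheta$ with radius $\rho\sqrt n/3$ and a fixed constant. It lies within $\rho\sqrt n/18$ of $\mathcal A$, so Steps 1–3 apply to it. They give solutions of (14) with
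$$|\alpha_\vartheta-\alpha|+|\sigma_\vartheta-\sigma|\le C\vartheta,\qquad\sigma_\vartheta\ge\sigma.$$

Along a sequence $\vartheta\to0$, the difference quotients converge to some $\dot\alpha$ and $\dot\sigma\ge0$. By dominated convergence, $(X_\vartheta-X)/\vartheta$ tends in $L^2$ to some $U$ vanishing on $\{X=0\}$. Differentiating (14) gives
$$\dot\sigma=\frac{\mathbb E[YU]}{\delta\sigma},\qquad\dot\alpha=\frac{\mathbb E[(Y-\sigma Z)U]}{\delta\sigma},$$
$$(D+\kappa)U+\frac{\dot\alpha}\sigma(Y-\sigma Z)=\Big(1+\frac{\kappa\dot\sigma}\sigma\Big)Y\quad\text{on }\{X\ne0\}.$$

Write $Q_{D,\tau}=K-c_0Y_1\otimes Y_1$, where $Y_1=Y1_{X\ne0}$, $c_0=\kappa/(\delta\sigma^2)$ and $K\succ0$. With $p=\mathbb E[YU]\ge0$, the last equation says $KU=(1+c_0p)Y_1$. Therefore
$$c_0\langle Y_1,K^{-1}Y_1\rangle=\frac{c_0p}{1+c_0p}<1.$$
By Cauchy–Schwarz, $Q_{D,\tau}\succ0$. This proves (b). ∎

## 5. Convergence of the Iterates at a Stable Fixed Point

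In this section and the next we run (9). We assume that $\sigma_0>0$ and that **$(\sigma_k,\tau_k)$ converges to a stable fixed point $(\sigma,\tau)$**. For the start $x_0=0$, this is a condition on the scalar recursion (10). Every stable fixed point satisfies it for some start independent of $A$: take $\tau_k\equiv\tau$ and the signal-dependent start $X_0=X$.

We write $o(1)$ for a quantity that vanishes in probability when $n\to\infty$ and then $k\to\infty$. We need three known results.

*State evolution* [16, 17]. Put $v_l=x_l+A^\top z_l-x^\natural$. For fixed $k$, the empirical law of $(x^\natural,x_0,v_0,\dots,v_k)$ converges in $W_2$, in probability, to that of $(X^\natural,X_0,V_0,\dots,V_k)$. The $V_l$ are centered, jointly Gaussian and independent of $(X^\natural,X_0)$. Their covariance is $\Sigma_{ll'}=\nu^2+\frac1\delta\mathbb E[Y_lY_{l'}]$, where $Y_0=X_0-X^\natural$ and $Y_{l+1}=\eta_{\tau_l}(X^\natural+V_l)-X^\natural$. Also $z_l^\top z_{l'}/m\to\Sigma_{ll'}$.

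*Conditioning* [16, 18]. Suppose a matrix $\bar A$ with i.i.d. centered Gaussian entries has been multiplied, adaptively, on the right by vectors spanning $\mathcal U$ and on the left by vectors spanning $\mathcal V$. Given the results, $P_{\mathcal V}^\perp\bar AP_{\mathcal U}^\perp$ has the law of the same projection of an independent copy.

*Gordon's inequality* (see [19]). Let $\Gamma$ be a matrix and $\mathsf g,\mathsf g'$ vectors, all with i.i.d. $N(0,1/m)$ entries. For a compact set of pairs $(u,\psi)$ with $\psi\in\mathbb R$,
$$\mathbb P\big(\min[\psi+\|\Gamma u\|^2]<c\big)\le2\,\mathbb P\big(\min[\psi+(\|\mathsf g'\|\|u\|-\mathsf g^\top u)_+^2]\le c\big).$$
This is the Gaussian min–max comparison applied to $\max_{\|z\|=1}z^\top\Gamma u-\sqrt{c-\psi}$ on the set $\{\psi\le c\}$.

**Lemma 6.** *(a) There is $\zeta^\circ\in\partial\Phi(x_{k+1})$ with $\|\zeta^\circ\|+\|x_{k+1}-x_k\|=o(1)\sqrt n$.*

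*(b) Let $B$ be admissible. There are $c,\varepsilon>0$ such that, for every large fixed $k$, the following holds w.h.p. Every pattern differing from that of $x_{k+1}$ in at most $\varepsilon n$ coordinates satisfies $A_S^\top A_S+B\succeq cI$.*

*Proof.* (a) For jointly Gaussian standard variables $Z,Z'$, the Hermite expansion gives $\mathbb E(\psi(Z)-\psi(Z'))^2\le\mathbb E\psi'(Z)^2\,\mathbb E(Z-Z')^2$. As in [18], it follows that $\Delta_k=\|V_{k+1}-V_k\|_{L^2}$ satisfies $\Delta_k\le\sqrt\chi\,\Delta_{k-1}+o(1)$. So $\Delta_k\to0$.

Both $\|x_{k+1}-x_k\|^2/m$ and $\|z_{k+1}-z_k\|^2/m$ tend to $\Delta_k^2$. By (9), the vector
$$\zeta^\circ=(x_k-x_{k+1})/\tau_k-A^\top(z_{k+1}-z_k)+(\omega_k+1/\tau_k-1)A^\top z_k$$
belongs to $\partial\Phi(x_{k+1})$. The last coefficient tends to zero by (4).

(b) Write $w=\nu\sqrt m\,A_{n+1}$ for an extra Gaussian column. Put $\bar A=[A,A_{n+1}]$ and $\bar e_l=(x_l-x^\natural,-\nu\sqrt m)$, and identify $u\in\mathbb R^n$ with $(u,0)$. Condition on $x^\natural$, $x_0$ and the products $\bar A\bar e_l$, $\bar A^\top z_l$ for $l\le k$. Let $\mathcal U$ and $\mathcal V$ be the spans of the $\bar e_l$ and of the $z_l$. Since $\bar A\bar e_l=\omega_{l-1}z_{l-1}-z_l$, with $z_{-1}=0$, we have $\bar A\mathcal U\subset\mathcal V$.

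The matrix $\Sigma$ is nonsingular, by induction. Indeed, if $(V_0,\dots,V_{k-1})$ is nondegenerate, a relation $\sum_{l\le k}c_lY_l=0$ forces $c_l=0$ for $l\ge1$, and $\sigma_0>0$ handles $c_0$.

Choose a linear map that orthonormalizes $V_0,\dots,V_k$, with $V_k/\sigma_k$ as its output of index $0$. Apply it to the three families $z_l/\sqrt m$, $\bar e_l/\sqrt m$ and $v_l/\sqrt n$. We get asymptotically orthonormal families $\tilde z_i,\tilde e_i,\tilde v_i$, with $\langle\tilde z_i,Au\rangle=\langle\sqrt{n/m}\,\tilde v_i-\tilde e_i,u\rangle$. Thus, uniformly over unit vectors $u$,
$$\|Au\|^2=\sum_{i=0}^k\langle\tilde e_i-\delta^{-1/2}\tilde v_i,u\rangle^2+\|\Gamma u^\perp\|^2+o(1).\tag{15}$$
Here $u^\perp=P_{\mathcal U}^\perp u$, and $\Gamma$ is an independent Gaussian matrix with $m-k-1$ rows.

Apply Gordon's inequality to all allowed patterns and unit vectors at once. It lets us replace $\|\Gamma u^\perp\|^2$ by $(\|u^\perp\|-\delta^{-1/2}\langle\tilde v_{k+1},u\rangle)_+^2+o(1)$, where $\tilde v_{k+1}\sim N(0,I/n)$ is independent of the history.

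Take $t$ from the definition of admissibility. Note that $t>1$. We have
$$(p-p')^2\ge\frac{p^2}t-\frac{p'^2}{t-1},\qquad\text{with equality if }p'=(1-1/t)p.\tag{16}$$
For $p\ge0$ the inequality also holds with $(p-p')_+^2$ on the left. Apply it to the terms $i=1,\dots,k+1$, and use $\|u^\perp\|^2+\sum_i\langle\tilde e_i,u\rangle^2=1+o(1)$. It remains to bound from below the form
$$\sum_{j\in S}(B_j+\tfrac1t)u_j^2-\tfrac1t\langle\tilde e_0,u\rangle^2+\langle\tilde e_0-\delta^{-1/2}\tilde v_0,u\rangle^2-\frac1{\delta(t-1)}\sum_{i=1}^{k+1}\langle\tilde v_i,u\rangle^2.\tag{17}$$

Let $W=\operatorname{diag}(1_{j\in S}/(B_j+1/t))$. Let $K$ be the Gram matrix of $\tilde e_0,\tilde v_0,\dots,\tilde v_{k+1}$ with weight $W$. Let $F$ be the coefficient matrix of the finite-rank part of (17). Its norm is bounded independently of $k$. Relative to its first sum, (17) is at least $1+\min\{0,\lambda_{\min}(K^{1/2}FK^{1/2})\}$.

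First take the pattern of $x_{k+1}$. Then $W_{jj}$ is a function of $x_j^\natural+v_{k,j}$. By (a), we may replace $x_k$ by $x_{k+1}$ in $\tilde e_0$. State evolution shows that $K$ is within $o(1)$, in operator norm, of a block-diagonal matrix. One block is the Gram matrix of $(Y/(\sigma\sqrt\delta),Z)$ with weight $\mathsf W$. The other is $(\mathbb E\mathsf W)I$.

For this block-diagonal matrix the lower bound is positive and independent of $k$. On the first block this is the condition $Q_{B,t}\succ0$. On the second it is $G_B(t)>0$.

Finally, after scaling by $\sqrt n$, every unit combination of the $\tilde v_i$ has a standard normal empirical limit, uniformly over the finite-dimensional sphere of coefficients. So its mass on any $\varepsilon n$ coordinates is small when $\varepsilon$ is small, independently of $k$. The same holds for the first $n$ coordinates of $\tilde e_0$, since $|Y_k|\le C(1+|V_{k-1}|)$. Changing $\varepsilon n$ entries of the pattern therefore changes $K$ little. The bound $\|K^{1/2}-K'^{1/2}\|\le\|K-K'\|^{1/2}$ completes the proof. ∎

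**Theorem 7.** *There are $\mu,\rho>0$ such that the following hold.*

*(a) W.h.p. $\Phi$ has a $(\mu,\rho)$-wide well $\hat x$ with $\|x_k-\hat x\|=o(1)\sqrt n$. The empirical law of $(x^\natural_j,\hat x_j)$ converges to that of $(X^\natural,X)$.*

*(b) Fix a large $k$, and run MiFB with descent parameters from $x_k$. W.h.p. its iterates satisfy $\|x'_l-\hat x\|\le C\sqrt n\,(1-c)^l$ for all $l$.*

*Proof.* (a) Let $\mathcal N$ be the set of pairs $(x,\zeta)$ with $\zeta\in\partial\Phi(x)$ and $\|x-x_{k+1}\|,\|\zeta\|\le\rho_0\sqrt n$. For such a pair, $u=x+\tau_k(\zeta-\nabla f(x))$ satisfies $x=\eta_{\tau_k}(u)$. For large $k$, this $u$ lies within $C\rho_0\sqrt n$ of $u^\circ=x^\natural+v_k$.

The limiting law of $u^\circ$ has a bounded density. So, apart from $C\sqrt{\rho_0}\,n$ coordinates, $u_j$ and $u_j^\circ$ lie in the same affine piece of $\eta_{\tau_k}$.

Compare two pairs in $\mathcal N$. Give the label $-\beta$ to their exceptional coordinates, and keep the pattern of $x_{k+1}$ elsewhere. With $d_j$ denoting these labels,
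$$\langle\zeta-\zeta',x-x'\rangle\ge\|A(x-x')\|^2+\sum_{j\in S}d_j(x_j-x_j')^2\ge c\|x-x'\|^2.$$
The second inequality is Lemma 6(b) with $B=D$, for a small $\rho_0$ independent of $k$.

The map $P=\operatorname{prox}_{\Phi/(2\beta)}$ is $2$-Lipschitz, and $P(x_{k+1}+\zeta^\circ/(2\beta))=x_{k+1}$. So for a small $\rho_1\le\rho_0$ and large $k$, the pair $(Px,2\beta(x-Px))$ lies in $\mathcal N$ whenever $\|x-x_{k+1}\|\le\rho_1\sqrt n$. On this ball the last display makes $P$ a contraction, with factor $(1+c/(2\beta))^{-1}$. It moves the center by $o(1)\sqrt n$, so it has a fixed point $\hat x$ at distance $o(1)\sqrt n$.

Each application of $P$ to another point of the ball strictly decreases $\Phi$, and the iterates of $P$ tend to $\hat x$. Thus $\hat x$ is the unique minimizer on the ball. The error bound holds by the last display when $\|\zeta\|\le\rho_0\sqrt n$, and trivially otherwise. By Lemma 1, $\hat x$ is a wide well with $\rho=\rho_1/2$.

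By Lemma 6(a), consecutive large values of $k$ give the same $\hat x$ w.h.p. State evolution identifies its law. The coordinate count above also shows that its pattern differs from that of $x_{k+1}$ in $o(1)n$ coordinates.

(b) The initial gap $r_0=\Phi(x_k)-\Phi(\hat x)$ is $o(1)n$, by (2) and Lemma 6(a). The update is Lipschitz and fixes $\hat x$. So if the previous iterates lie within $(2r_0/\mu)^{1/2}$ of $\hat x$, the next one lies within $\rho\sqrt n/2$. Then (8) and Lemma 1 place it within $(2r_0/\mu)^{1/2}$ as well.

Hence (2) applies at every step. As in [1], the gap $r_l=\Psi_l-\Phi(\hat x)$ obeys
$$r_l\le C\sum_{i\le s}\|x'_{l-i}-x'_{l-i-1}\|^2\le C(r_{l-s-1}-r_l).$$
So $r_l$ decays geometrically, and Lemma 1 transfers the rate to the iterates. ∎

Theorems 5(b) and 7(a) give an exact classification. **The limiting laws of wide wells that low-sensitivity estimators can locate are precisely the laws of the stable fixed points.**

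## 6. The Convergence Factor

Fix $0<\gamma<1/L$, and assume that $X^\natural$ has no atom at a nonzero breakpoint of $r$. Let $\hat x$ be the well of Theorem 7. Let $q_n$ be the local convergence factor of forward–backward splitting at $\hat x$, that is, the spectral radius of the Jacobian of $x\mapsto\eta_\gamma(x-\gamma\nabla f(x))$. Put
$$B_q=qD-\frac{1-q}\gamma,\qquad q_*=\inf\{q\in(0,1]:B_q\text{ is admissible}\}.$$
Admissibility is an open condition and $B_1=D$, so $q_*<1$.

**Theorem 8.** *(a) $q_n\to q_*$ in probability.*

*(b) MiFB with $s=1$, step $\gamma$ and $a_{k,0}=b_{k,0}=\frac{1-\sqrt{1-q_n}}{1+\sqrt{1-q_n}}$ has local factor tending to $1-\sqrt{1-q_*}$.*

*Proof.* We first check that the Jacobian exists almost surely. For each assignment of pieces of $r$, the critical point is a rational function of $A$. For $j\notin S$, the value $\xi_j$ vanishes when column $j$ vanishes, so it is not identically $\pm\lambda$. A coordinate at a nonzero breakpoint has label $0$. Scaling its column to infinity sends $\hat x_j$ to $x_j^\natural$, so $\hat x_j$ is not identically a breakpoint. These ties therefore have probability zero.

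On $S$ the Jacobian is $(I+\gamma\operatorname{diag}d(\hat x_j))^{-1}(I-\gamma A_S^\top A_S)$. Its eigenvalues are real and positive, and
$$q_n<q\iff A_S^\top A_S+B_q\succ0.$$
Lemma 6(b) now gives $q_n\le q_*+o(1)$.

For the lower bound, fix $0<q<q_*$ and $\varepsilon>0$, and put $B=B_q$. If $q_n\le q-\varepsilon$, then
$$A_S^\top A_S+B\succeq\varepsilon(1/\gamma-\beta)I.\tag{18}$$
Suppose this has probability bounded away from zero along a subsequence. Lemma 3(b) provides $t$ with $G_B(t)=0<G'_B(t)$, that is,
$$\mathbb E\mathsf W=\delta(t-1),\qquad\mathbb E\mathsf W^2<\delta t^2.$$
If $Q_{B,t}$ were positive definite, a slightly larger $t$ would make $B$ admissible. So some nonzero $U$ in the span of $\mathsf WY$ and $\mathsf WZ$ has $Q_{B,t}(U)\le0$. We turn $U$ into a vector violating (18). We use the notation of Lemma 6, with $S$ and $W$ now taken from the pattern of $x_{k+1}$.

**The part determined by the iterates.** Take
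$$u^0=W\Big(c'\tilde e_0+c''\tilde v_0+\sum_{i=1}^kc_i\tilde v_i\Big),$$
where $U=\mathsf W(c'Y/(\sigma\sqrt\delta)+c''Z)$. Choose the $c_i$ to give equality in (16):
$$\delta^{-1/2}\langle\tilde v_i,u^0\rangle=(1-1/t)\langle\tilde e_i,u^0\rangle,\qquad 1\le i\le k.$$
Up to $o(1)$, the matrix of the unknowns on the left is $\sqrt\delta(t-1)I$. The matrix on the right has norm at most $(1-1/t)(\mathbb E\mathsf W^2)^{1/2}$, which is smaller. So a solution exists and is bounded independently of $k$.

Put $p=(u^0)^\perp$. The Gram computation in Lemma 6, together with $G_B(t)=0$, gives $\|u^0\|\ge c$ and
$$\sum_{i=0}^k\langle\tilde e_i-\delta^{-1/2}\tilde v_i,u^0\rangle^2+\frac{\|p\|^2}t+\langle u^0,Bu^0\rangle=Q_{B,t}(U)+o(1)\le o(1).\tag{19}$$

**The part determined by $\Gamma$.** We have $G_B(t')>0$ for $t'$ slightly larger than $t$. Gordon's inequality and (16) then give $\Gamma_S^\top\Gamma_S+B\succeq cI$ w.h.p. Let $M$ be the inverse of this matrix.

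The law of $M$ is invariant under rotations within each label class. With Lemma 3, this gives $\langle a,Ma'\rangle=\langle a,Wa'\rangle+o(1)$ for bounded $a,a'$ independent of $\Gamma$. Lemma 3 also gives $1-\operatorname{tr}(\Gamma_SM\Gamma_S^\top)/m=1/t+o(1)$.

The vector $w'=\Gamma_{S^c}p_{S^c}$ is Gaussian and independent of $\Gamma_S$. Put
$$u^1=M(W^{-1}p_S-\Gamma_S^\top w')-p_S.$$
Then $\langle a,u^1\rangle=o(1)$ for every such $a$. The vector $p_S+u^1$ minimizes
$$x\mapsto\|\Gamma_Sx+w'\|^2+\langle x,Bx\rangle-2\langle x,W^{-1}p_S\rangle,$$
and the minimum is $\|p_{S^c}\|^2/t-\langle p_S,W^{-1}p_S\rangle+o(1)$. Rearranging,
$$\|\Gamma(p+u^1)\|^2+\langle u^1,Bu^1\rangle=\|p\|^2/t+o(1).$$
By (15) and (19), the vector $u=u^0+u^1$ has $\|u\|\ge c$ and $\|Au\|^2+\langle u,Bu\rangle\le o(1)$.

**Transfer to $\hat x$.** Set $u$ to zero on the $o(1)n$ coordinates where the patterns of $x_{k+1}$ and $\hat x$ differ. This changes $u^0$ by $o(1)$, as in Lemma 6. It also changes $u^1$ by $o(1)$. Indeed, within each label class, $u^1$ is asymptotically orthogonal to $p$, and its law is invariant under the rotations fixing $p$. So up to $o(1)$ it points in a uniformly random direction of a hyperplane. The truncated vector contradicts (18), which proves (a).

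For (b), let $a$ be the inertial coefficient. An eigenvalue $\theta\in[0,q_n]$ contributes the roots of $z^2-(1+a)\theta z+a\theta$. Since $4a/(1+a)^2=q_n$, these roots have modulus $\sqrt{a\theta}$. The largest modulus is $\sqrt{aq_n}=1-\sqrt{1-q_n}$. ∎

## 7. Examples

### 7.1 Strong Penalties

Let $\beta<1$, $x_0=0$ and $\tau_k=\gamma_k$. Then (10) iterates the map
$$(\sigma^2,\tau)\mapsto(\nu^2+\mathbb EY^2/\delta,\ 1+\tau\mathbb E\eta'/\delta)$$
from the point $(\sigma_0^2,1)$. As $\lambda\to\infty$, this map tends in $C^1$, near that point, to the constant $(\sigma_0^2,1)$. The quantities $\chi$ and $\mathbb E[Y^2;X\ne0]$ tend to zero. So for large $\lambda$ the recursion converges to a stable fixed point, and Theorems 7 and 8 apply from the zero start.

### 7.2 The AT Boundary

Vary the penalty so that stable fixed points approach one with $\chi=1$ and $Q_{D,\tau}\succ0$. At $(q,t)=(1,\tau)$, the function $G=G_{B_q}(t)$ vanishes, and
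$$\partial_tG=1-\chi,\qquad\partial_t^2G=\tfrac2\delta\mathbb E[D\eta'^3]<0,\qquad\partial_qG=\tfrac{\tau^2}\delta\mathbb E[(D+1/\gamma)\eta'^2]>0.$$
The form $Q_{B_q,t}$ stays positive nearby. Concavity in $t$ and a Taylor expansion give
$$1-q_*\sim\frac{(1-\chi)^2}{2\,|\partial_t^2G|\,\partial_qG}.$$
By Theorem 8, inertia reduces the number of steps per digit from order $(1-\chi)^{-2}$ to order $(1-\chi)^{-1}$.

### 7.3 Problems Without a Fixed Point

Equations (4) have no solution if $\beta\ge1$. They also have none if $\mathbb P(\nu|Z|>\lambda/\beta)\ge\delta$, since then $\mathbb E\eta'\ge\mathbb P(|X^\natural+\sigma Z|>\tau\lambda)\ge\delta$. The second case includes every noisy underdetermined problem with sufficiently small $\lambda$. The SCAD experiment of [1] has $\beta=5$ after its columns are normalized, so its large-dimensional versions fall in the first case.

In these regimes, for every fixed $\mu>0$ and every parameter choice as in Lemma 2, w.h.p. none of the first $c\log n$ iterates is captured by a $\mu$-well. This is consistent with linear convergence at each fixed $n$. Theorem 5 does not exclude capture at a later time, and it does not cover non-isolated minimizers such as dense interpolating solutions.

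## References

[1] P. R. Johnstone and P. Moulin, "Convergence rates of inertial splitting schemes for nonconvex composite optimization," arXiv:1609.03626.

[2] J. Liang, J. Fadili and G. Peyré, "A multi-step inertial forward–backward splitting method for non-convex optimization," *NIPS*, 2016.

[3] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *J. Amer. Statist. Assoc.*, 2001.

[4] G. Li and T. K. Pong, "Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods," *Found. Comput. Math.*, 2018.

[5] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity," *J. Mach. Learn. Res.*, 2015.

[6] A. Sakata and Y. Xu, "Approximate message passing for nonconvex sparse regularization with stability and asymptotic analysis," *J. Stat. Mech.*, 2018.

[7] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala, "Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula," arXiv:2502.20003.

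[8] A. Montanari and B. Saeed, "Topological trivialization in non-convex empirical risk minimization," arXiv:2602.14969.

[9] B. Huang and M. Sellke, "Strong low degree hardness for stable local optima in spin glasses," arXiv:2501.06427.

[10] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, 2021.

[11] P. C. Bellec and C.-H. Zhang, "Debiasing convex regularized estimators and interval estimation in linear models," *Ann. Statist.*, 2023.

[12] M. Celentano, "Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy," *Ann. Probab.*, 2024.

[13] J. Bolte, T. P. Nguyen, J. Peypouquet and B. W. Suter, "From error bounds to the complexity of first-order descent methods for convex functions," *Math. Program.*, 2017.

[14] D. L. Donoho, A. Maleki and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, 2009.

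[15] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, 1995.

[16] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[17] R. Berthier, A. Montanari and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, 2020.

[18] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, 2014.

[19] C. Thrampoulidis, S. Oymak and B. Hassibi, "Regularized linear regression: a precise analysis of the estimation error," *COLT*, 2015.
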